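# A Square-Root Law for Embedded Ridge Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An embedded ridge approximation gives each node of a parameterised field its own $r$-dimensional ridge subspace, and then extracts a subspace for an integral of the field. We ask how many directions that integral can need. For a field with $N$ spatial degrees of freedom, counting gives $rN$. We show that a linear differential equation can force a far smaller number, however the field depends on its inputs. For the Helmholtz equation with wavenumber $k$ in $K$ dimensions, where $N\asymp k^{K-1}$, the answer at a fixed tolerance is of order $r\sqrt N$. This holds for approximate nodal ridges and is optimal in both $r$ and $k$. For exact nodal ridges and any second-order linear elliptic equation with analytic coefficients, a tolerance $\epsilon$ requires $O(\log^{\lfloor K/2\rfloor}(1/\epsilon))$ directions for fixed $r$, and the exponent is optimal. In three dimensions, the gradient covariance eigenvalues of every interior integral therefore decay exponentially. The main tool is a rank inequality for matrix-valued functions with a bounded reproducing kernel.

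## 1. Introduction

A simulation governed by a partial differential equation (PDE) returns a field $f(x,s)$, where $x\in\mathbb R^d$ collects the inputs and $s\in\mathbb R^K$ is a spatial location, or node. The quantity of interest (qoi) is often a weighted integral

$$h(x)=\int \omega(s)f(x,s)\,ds. \tag{1}$$

Wong, Seshadri, Parks and Girolami [1] proposed to approximate the field first and integrate afterwards. Their *embedded ridge approximation* has the form

$$f(x,s)\approx g_s(W_s^Tx),\qquad W_s\in\mathbb R^{d\times r},$$

where both the profile and the directions vary with the node. The nodal models are combined to estimate the gradient covariance matrix

$$\mathbf C(h)=\mathbb E\left[\nabla h\,\nabla h^T\right].$$

Its leading eigenvectors span the active subspace [2] and serve as ridge directions for $h$. The approach has since been applied to flow field estimation [3].

How many of these eigenvectors can be needed? The answer decides whether the last step of the method yields a small subspace. It also limits the method's advantage, which is attributed in [1] to the nodal subspaces being smaller than that of the qoi. The question does not appear to have been studied.

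A first answer comes from counting. If the snapshots $f(x,\cdot)$ lie in a space of dimension $N$, then (1) is a combination of $N$ nodal values, so exact nodal ridges give $h$ at most $rN$ directions. This is attained when the space has a basis with disjoint supports. Resolving a harmonic field in an interior region to tolerance $2^{-J}$ takes $N\asymp J^{K-1}$ harmonic polynomials, while a wave field with wavenumber $k$ has about $k^{K-1}$ degrees of freedom [4]. Methods that seek one subspace for the whole field, such as that of Zahm et al. [5], can need $N$ directions even when $r=1$.

The closest mathematical work is in algebraic complexity. Efremenko et al. [6] bound the rank of linear combinations of the values of a polynomial matrix of degree $n$ and rank $r$. With the refinement of Garg et al. [7], the bound is $O(rn^K)$ for a fixed number $K$ of variables. We borrow their device of covering a space of matrices by a column space and a row space. We also use matrix scaling [8, 9], which Barak et al. [10] and Dvir et al. [11] applied to the ranks of design matrices. Finally, we use reproducing kernels supported away from the diagonal, with which Sogge and Zelditch [12] bounded the $L^1$ norms of scalar eigenfunctions from below.

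In this paper, we show that the PDE improves the count as follows, with constants independent of $d$, of the input distribution and of the profiles.

| Setting | Counting | This paper | Optimal in |
|---|---|---|---|
| Helmholtz, approximate ridges, fixed tolerance | $rk^{K-1}$ | $rk^{(K-1)/2}$ | $r$ and $k$ |
| Elliptic, exact ridges, $K$ even | $rJ^{K-1}$ | $rJ^{K/2}$ | $r\ge2$ and $J$ |
| Elliptic, exact ridges, $K$ odd | $rJ^{K-1}$ | $\min\{rJ^{K/2},\ r^{\gamma}J^{(K-1)/2}\}$ | $J$, for fixed $r\ge2$ |

Here $\gamma$ depends only on $K$. Section 2 treats exact nodal ridges and Section 3 treats approximate ones. Section 4 gives examples that establish optimality. The longer proofs are in the appendices.

*Notation.* For operators, $\|\cdot\|_2$ is the largest singular value, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Hilbert–Schmidt norm and inner product. We write $f_s=f(\cdot,s)$. Positive constants $c$ and $C$ may change from line to line.

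## 2. The ridge dimension of a derived qoi

Let $K\ge2$. Let $\Omega\subset\mathbb R^K$ be bounded, open and connected, and let $\Omega_0\subset\Omega$ be compact with non-empty interior. We make three assumptions about the real-valued field $f$.

1. The inputs have a positive density $\rho$ on a convex open set $\mathcal D\subset\mathbb R^d$.
2. Both $f$ and $\nabla_xf$ are continuous on $\mathcal D\times\Omega$, and $\mathcal E:=\int_\Omega\mathbb E|\nabla_xf(x,s)|^2\,ds$ is finite.
3. Each snapshot solves $Lf(x,\cdot)=0$ in $\Omega$, where $L$ is a second-order linear elliptic operator with real-analytic coefficients independent of $x$.

The inputs may thus act nonlinearly on boundary data, geometry, sources or material properties outside $\Omega$. A fixed source inside $\Omega$ is removed by subtracting one snapshot.

We consider qois (1) with $\omega\in L^2(\Omega_0)$. Green's formula with a cut-off puts far-field amplitudes and conserved fluxes in this form.

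**Definition 2.1 (Ridge dimension and residual).** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbf C(h)$. The *ridge dimension* of $h$ is $\operatorname{rank}\mathbf C(h)$, and its *residual* after $m$ directions is

$$e_m(h)=\sum_{j>m}\lambda_j.$$

The range of $\mathbf C(h)$ is the span of the gradients of $h$. The ridge dimension is therefore the least number of columns in a representation $h=g(W^Tx)$. For standard Gaussian inputs, $e_m(h)$ bounds the mean squared error of the best ridge approximation with $m$ directions [2].

### 2.1. Interpretation as a rank problem

Define the operator

$$T(s):\mathbb R^d\to L^2(\rho),\qquad T(s)v=v^T\nabla_xf(\cdot,s). \tag{2}$$

Since $T(s)^*T(s)=\mathbf C(f_s)$, the residual $e_r(f_s)$ is the squared Hilbert–Schmidt distance from $T(s)$ to the operators of rank at most $r$. The residuals of $h$ are related in the same way to $\int\omega T$.

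Each $\partial_{x_j}f(x,\cdot)$ is a locally uniform limit of solutions, so it also solves the PDE. We must therefore bound the rank of an average of low-rank matrices whose entries lie in a prescribed function space.

**Theorem 2.1.** *Let $\mu$ be a probability measure of full support on a compact metric space $X$. Let $\mathcal V$ be a finite-dimensional space of continuous real or complex functions on $X$. Suppose that a measurable kernel with $|\kappa|\le\Lambda$ satisfies*

$$u(s)=\int\kappa(s,t)u(t)\,d\mu(t)\qquad\text{for all }u\in\mathcal V,\ s\in X.$$

*If a matrix $T$ with entries in $\mathcal V$ has rank at most $r$ at every point, then*

$$\operatorname{rank}\ell(T)\le\Lambda r$$

*for every linear functional $\ell$ on $\mathcal V$, applied entrywise.*

*Proof.* See Appendix A. ∎

For arbitrary functions on $N$ mesh nodes, we can take $\Lambda=N$ and recover the counting bound. The improvement comes from the freedom to use kernels other than that of the orthogonal projector.

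Let $\mathcal V$ be the spherical harmonics of degree $n$ on $S^{K-1}$, with the uniform probability measure. Let $P_n$ be the zonal polynomial with $P_n(1)=1$. By the Funk–Hecke formula, a kernel $\psi(s\cdot t)$ acts on $\mathcal V$ as the scalar $\int\psi(s\cdot t)P_n(s\cdot t)\,d\mu(t)$. We may therefore take

$$\kappa(s,t)=\Lambda_n\operatorname{sign}P_n(s\cdot t),\qquad \Lambda_n^{-1}=\int|P_n(s\cdot t)|\,d\mu(t).$$

With $a=K/2-1$, Darboux's formula [13, Thm. 8.21.8] gives

$$P_n(\cos\theta)=c_K(n\sin\theta)^{-a}\left[\cos\big((n+a)\theta-a\pi/2\big)+O(1/n)\right]$$

uniformly for $\pi/4\le\theta\le3\pi/4$. Integrating over this band yields

$$\Lambda_n\le C_K(n+1)^{K/2-1}\asymp\sqrt{\dim\mathcal V}. \tag{3}$$

This is the square root in the title.

The case $K=3$ has a consequence outside dimension reduction. The vector $\zeta(y)=(1-y^2,\ i(1+y^2),\ 2y)$ satisfies $\zeta\cdot\zeta=0$, so the coefficients of $(s\cdot\zeta(y))^n$ are spherical harmonics in $s$. These powers span the polynomials in $y$ of degree at most $2n$. Every linear map $\Phi$ from such polynomials to complex matrices thus satisfies

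$$\operatorname{rank}\Phi(p)\le C\sqrt n\,\max_{\deg Q\le2}\operatorname{rank}\Phi(Q^n).$$

Hence no rank method, in the sense of [6], can improve the order of the $\sqrt n$ lower bound of Kayal et al. [14] for sums of powers of quadratics.

### 2.2. Elliptic fields

We first bound the ridge dimension of qois formed from spatial derivatives at one node.

**Theorem 2.2.** *Suppose that $f_s$ has ridge dimension at most $r$ for every $s\in\Omega$. For any $s_0\in\Omega$ and real numbers $c_\alpha$, the function*

$$h(x)=\sum_{|\alpha|\le n}c_\alpha\,\partial_s^\alpha f(x,s_0)$$

*has ridge dimension at most*

$$B(r,n)=C_K\min\left\{r(n+1)^{K/2},\ r^\gamma(n+1)^{\lfloor K/2\rfloor}\right\},\qquad \gamma=1+K2^K.$$

*Proof.* See Appendix B. ∎

The first bound applies (3) to one Taylor degree at a time. The second needs a separate algebraic argument. Its exponent arises because, of two mutually orthogonal subspaces in $K$ dimensions, one has dimension at most $\lfloor K/2\rfloor$.

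**Corollary 2.3.** *Under the same hypothesis, there is a constant $C=C(L,\Omega,\Omega_0)$ such that, for every integer $J\ge1$ and every qoi (1),*

$$e_m(h)\le2^{-J}\|\omega\|_{L^2}^2\,\mathcal E\qquad\text{whenever}\qquad m\ge C\min\left\{rJ^{K/2},\ r^\gamma J^{\lfloor K/2\rfloor}\right\}.$$

*Proof.* Interior analytic regularity [15] provides a constant $A$ such that

$$|\partial^\alpha u(s)|\le A^{|\alpha|+1}\alpha!\,\|u\|_{L^2(\Omega)}$$

for all solutions $u$, all $s\in\Omega_0$ and all $\alpha$. Partition $\Omega_0$ into a finite number $I$ of measurable pieces. Choose them so that each lies in a cube inside $\Omega$, with centre in $\Omega_0$ and half-side at most $1/(4A)$.

On each piece, replace $u$ by its Taylor polynomial of degree $n$ at the centre. The error is at most

$$A\sum_{|\alpha|>n}4^{-|\alpha|}\|u\|_{L^2(\Omega)}\le A2^{K-n}\|u\|_{L^2(\Omega)}.$$

Apply this to the components of $\nabla_xf(x,\cdot)$. By Theorem 2.2, $\int\omega T$ is within Hilbert–Schmidt distance $A2^{K-n}|\Omega_0|^{1/2}\|\omega\|_{L^2}\mathcal E^{1/2}$ of an operator of rank at most $IB(r,n)$. Now take $n$ to be a sufficiently large constant multiple of $J$. ∎

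For $K=3$, the corollary gives

$$e_m(h)\le C\exp(-cm/r^\gamma)\,\|\omega\|_{L^2}^2\,\mathcal E.$$

Counting degrees of freedom gives only the rate $\exp(-c\sqrt{m/r})$. We have not tried to optimise $\gamma$.

## 3. Approximate nodal ridges: Wave fields

Nodal ridges found in practice are approximate. For time-harmonic waves, the square-root law survives nodal errors of any size. In this section $L=\Delta+k^2$ with $k\ge0$. Complex fields can be split into real and imaginary parts.

### 3.1. A bound on the residual

**Theorem 3.1.** *There are constants $C_1=C_1(\Omega,\Omega_0)$ and $C_2=C_2(K)$ with the following property. Let $r,J\ge1$ be integers and let*

$$m\ge C_1\,r\,J^{(K+3)/2}(k+J)^{(K-1)/2}.$$

*For every orthonormal family $(\omega_i)$ in $L^2(\Omega_0)$, the qois $h_i=\int\omega_if$ satisfy*

$$\sum_i e_m(h_i)\le C_2\int_\Omega e_r(f_s)\,ds+2^{-J}\mathcal E. \tag{4}$$

*Proof.* See Appendix C. ∎

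No ridge structure is assumed in (4). The nodal error appears on the right, with a factor independent of $k$.

The sum over $i$ matters at high frequency. One normalised qoi may carry only a fraction $1/N$ of $\mathcal E$, so a bound for a single qoi could be uninformative. Inequality (4) controls a complete orthonormal system at once.

### 3.2. Two-sided deflation

The subspaces in Theorem 3.1 must be allowed to depend on the qoi. To see this, take $f=\sum_{j\le N}x_ju_j(s)$ with solutions $u_j$ orthonormal on $\Omega_0$. Every node and every qoi has at most one ridge direction, yet the qois $x_1,\dots,x_N$ have mutually orthogonal directions.

The proof therefore removes two kinds of components from $T$: input directions in $\mathbb R^d$, and functions of the inputs in $L^2(\rho)$.

**Algorithm 1 (Two-sided deflation).**

*Input:* the operator (2), regions $X_0\supset\cdots\supset X_J=\Omega_0$, and a block size $m_0$.

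1. Set $T_0=T$, and repeat steps 2–4 for $j=0,\dots,J-1$.
2. Let $P$ be the orthogonal projector that removes the $m_0$ leading eigenvectors of $\int_{X_j}T_jT_j^*$.
3. Let $Q$ do the same for $\int_{X_j}T_j^*T_j$, with $Q=0$ if $m_0\ge d$.
4. Set $T_{j+1}=PT_jQ$.

*Output:* for any weight $\omega$, the approximation $\int\omega(T-T_J)$ to $\int\omega T$.

Each pass changes $\int\omega T_j$ by an operator of rank at most $2m_0$, so the output has rank at most $2Jm_0$. On the first pass, step 3 uses the vector gradient covariance matrix of [5]. Step 2 handles the linear example above, where it removes the constant function and leaves no residual.

## 4. Analytical examples

All inputs in this section are independent standard Gaussians.

### 4.1. Holomorphic fields

We show that Corollary 2.3 is optimal for $L=\Delta$, using the classical Hankel construction. Let $r\ge2$, $n\ge1$ and $\nu=\lfloor K/2\rfloor$. Put the origin at the centre of a ball $B_0\subset\Omega_0$. Set $z_j=(s_{2j-1}+is_{2j})/R$ for $j\le\nu$, with $R$ so large that $|z_j|\le1/2$ on $\Omega$. Define

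$$f(x,s)=\frac12\sum_{l=1}^{\lfloor r/2\rfloor}\operatorname{Re}\left[\Big(\sum_{\alpha\in\{0,\dots,n\}^\nu}x_{l,\alpha}z^\alpha\Big)^2\right].$$

This field is harmonic and has $d=\lfloor r/2\rfloor(n+1)^\nu$ inputs. At each node it depends only on the real and imaginary parts of $\lfloor r/2\rfloor$ linear forms. Summing geometric series gives $\mathcal E\le Cr$.

Let $\bar\alpha=(n,\dots,n)$ and $\theta=\|\operatorname{Re}z^{\bar\alpha}\|_{L^2(B_0)}$, so that $\theta\ge c^n$. Take the unit weight $\omega=\theta^{-1}\mathbf 1_{B_0}\operatorname{Re}z^{\bar\alpha}$. The real parts of distinct monomials are orthogonal on $B_0$, and therefore

$$h(x)=\frac\theta2\sum_{l,\alpha}x_{l,\alpha}x_{l,\bar\alpha-\alpha},\qquad \mathbf C(h)=\theta^2I_d.$$

For $m\le d/2$ we obtain $e_m(h)\ge\theta^2d/2\ge c_1^n\mathcal E$, where $c_1>0$ depends only on the geometry. For large $J$, choose $n$ to be a small constant multiple of $J$. Then $e_m(h)>2^{-J}\mathcal E$ for all $m\le crJ^{\lfloor K/2\rfloor}$.

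### 4.2. Parallel beams

We show that the order $rk^{(K-1)/2}$ in Theorem 3.1 is necessary, even when the relative nodal error is an arbitrarily small fixed number. The example uses beams of width $k^{-1/2}$, like those that saturate the scalar estimate in [12].

Put the origin in the interior of $\Omega_0$ and write $s=(s',s_K)$. Fix a smooth $\phi\ge0$ with integral one, supported in the unit ball of $\mathbb R^{K-1}$. For $k\ge2$, the function

$$u(s)=\operatorname{Re}\int\phi(\xi)\exp\left(i\sqrt k\,\xi\cdot s'+i\sqrt{k^2-k|\xi|^2}\,s_K\right)d\xi$$

solves the Helmholtz equation. On the unit ball, $k-\sqrt{k^2-k|\xi|^2}$ lies in $[0,1]$ and has derivatives bounded uniformly in $k$. For $|s_K|\le\operatorname{diam}\Omega$, integration by parts and a direct comparison of phases give

$$|u(s)|\le C(1+\sqrt k|s'|)^{-K},\qquad |u(s)-\cos ks_K|\le\sqrt k|s'|+|s_K|. \tag{5}$$

Fix a small $\varrho\le1/8$, depending on $\Omega_0$, and a large spacing factor $\lambda$. For large $k$, choose points $y_1,\dots,y_n$ of the lattice $\lambda k^{-1/2}\mathbb Z^{K-1}$ with $|y_j|\le\varrho$. We can take $n$ to be a power of two with $n\ge c(\sqrt k/\lambda)^{K-1}$. Define

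$$u_j(s)=u(s'-y_j,s_K),\qquad f(x,s)=\frac12\sum_{j=1}^nu_j(s)|x_j|^2,\qquad x_j\in\mathbb R^r.$$

Then $\mathbf C(f_s)$ has eigenvalues $u_j(s)^2$, and $\mathbf C(h)$ has eigenvalues $(\int\omega u_j)^2$, each repeated $r$ times.

Let $v=k^{-(K-1)/2}$. The tubes

$$\Theta_j=\{|s'-y_j|\le1/(8\sqrt k),\ |s_K|\le\varrho\}$$

are disjoint and lie in $\Omega_0$. By (5), $\int_{\Theta_j}u_j^2\ge cv$ and $\int_\Omega u_j^2\le Cv$, so $\mathcal E\asymp rnv$. Keeping only the nearest beam at each node gives

$$\int_\Omega e_r(f_s)\,ds\le r\sum_j\int_{\Omega\cap\{|s'-y_j|\ge\lambda/(2\sqrt k)\}}u_j^2\le C\lambda^{-K-1}\mathcal E.$$

Let $\varphi_j$ be $u_j\mathbf 1_{\Theta_j}$, normalised in $L^2$. Summing (5) over the lattice gives

$$\int\varphi_ju_j\ge c\sqrt v,\qquad \sum_{l\ne j}\Big|\int\varphi_lu_j\Big|\le C\lambda^{-K}\sqrt v.$$

Form orthonormal weights $\omega_i=n^{-1/2}\sum_l H_{il}\varphi_l$, where $H$ is an $n\times n$ Hadamard matrix. For large $\lambda$, all $rn$ eigenvalues of each $\mathbf C(h_i)$ are at least $cv/n$. Hence

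$$\sum_{i=1}^n e_m(h_i)\ge c\,\mathcal E\qquad\text{for }m\le rn/2,$$

with $c$ independent of $\lambda$, $k$ and $r$. For fixed large $\lambda$ and $J$, inequality (4) therefore fails unless $m\ge c_\lambda rk^{(K-1)/2}$.

### 4.3. A quadratic field

The linear equation in assumption 3 cannot be dropped. Let $u_1,\dots,u_d$ be a basis of the harmonic polynomials of degree at most $n$, orthonormal on $\Omega_0$, so that $d\asymp n^{K-1}$. The field

$$f(x,s)=\frac12\Big(\sum_jx_ju_j(s)\Big)^2$$

has one ridge direction per node and satisfies $\mathcal E\le C^n$. Its integral over $\Omega_0$ is $|x|^2/2$. The square of a harmonic field can thus need the full count of $cJ^{K-1}$ directions.

## 5. Conclusions

A linear PDE restricts how the ridge subspaces of different nodes can combine. For wave fields, an interior qoi needs at most of order $\sqrt N$ times as many directions as a node, and parallel beams attain this factor. For exact ridge fields solving analytic elliptic equations, the worst-case number grows as $\log^{\lfloor K/2\rfloor}(1/\epsilon)$ for fixed $r\ge2$.

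We have not determined the optimal joint dependence on $r$ and $\epsilon$ when $K$ is odd. The results also do not cover inputs that alter the equation inside $\Omega$, or nonlinear fields such as the Euler pressure studied in [1]. Section 4.3 shows that nonlinear fields can obey a different law.

## Appendix A. Proof of Theorem 2.1

We begin with an inequality that is used again in Appendix C.

**Lemma A.1.** *Let $(X,\mu)$ be a finite measure space. Let $G(s)$ be a square-integrable family of Hilbert–Schmidt operators of rank at most $r$. Put $R=\int GG^*d\mu$ and $S=\int G^*G\,d\mu$. Then*

$$\iint|\langle G(s),G(t)\rangle|\,d\mu(s)\,d\mu(t)\le r\,\mu(X)\sqrt{\|R\|_2\|S\|_2}.$$

*Proof.* Let $P(t)$ and $Q(s)$ be the orthogonal projectors onto the ranges of $G(t)$ and $G(s)^*$. Since $P(t)G(t)=G(t)$ and $G(s)Q(s)=G(s)$,

$$\langle G(s),G(t)\rangle=\langle P(t)G(s),\,G(t)Q(s)\rangle.$$

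Both projectors have rank at most $r$, so

$$\iint\|P(t)G(s)\|_F^2=\int\operatorname{tr}(P(t)R)\,d\mu(t)\le r\mu(X)\|R\|_2,$$

$$\iint\|G(t)Q(s)\|_F^2=\int\operatorname{tr}(Q(s)S)\,d\mu(s)\le r\mu(X)\|S\|_2.$$

The Cauchy–Schwarz inequality finishes the proof. ∎

Now let $m=\operatorname{rank}\ell(T)\ge1$. Passing to a submatrix, we may assume that $T$ is $m\times m$ and $\det\ell(T)\ne0$.

Consider the $m\times m$ matrices $G$ with entries in $\mathcal V$ that have rank at most $r$ everywhere and satisfy $\det\ell(G)=\det\ell(T)$. They form a non-empty closed subset of a finite-dimensional space, and this subset does not contain zero. Choose $G$ in it to minimise $\int\|G\|_F^2\,d\mu$.

The subset is invariant under left and right multiplication by $e^{\tau Y}$, where $\tau$ is real and $Y$ is self-adjoint with trace zero. Differentiating at $\tau=0$ gives $\operatorname{tr}(YR)=\operatorname{tr}(YS)=0$ for all such $Y$. Since $R$ and $S$ have the same positive trace, $R=S=aI_m$ for some $a>0$.

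The reproducing formula and Lemma A.1 now give

$$am=\int\|G\|_F^2\,d\mu\le\Lambda\iint|\langle G(s),G(t)\rangle|\le\Lambda ra.$$

Thus $m\le\Lambda r$. ∎

## Appendix B. Proof of Theorem 2.2

Write $\ell(u)=\sum c_\alpha\partial^\alpha u(s_0)$. Choose inputs $x^{(1)},\dots,x^{(d')}$ at which the gradients of $h$ span the range of $\mathbf C(h)$. In this appendix, $T$ denotes the matrix

$$T(s)=\big[\nabla_xf(x^{(1)},s),\ \dots,\ \nabla_xf(x^{(d')},s)\big].$$

It is analytic, satisfies $LT=0$, and has rank at most $r$ everywhere. Interior estimates allow $\ell$ and $\nabla_x$ to be interchanged, so the ridge dimension of $h$ equals $\operatorname{rank}\ell(T)$.

### B.1. The first bound

After an affine change of coordinates, $s_0=0$ and the principal part of $L$ at the origin is $\pm\Delta$. Let $T^{[j]}$ be the homogeneous Taylor term of degree $j$.

We construct increasing subspaces $U_j\subset\mathbb R^d$ and $V_j\subset\mathbb R^{d'}$, starting from $U_0=V_0=0$. Let $\Pi_j$ and $\Pi'_j$ project onto their orthogonal complements. We require

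$$\Pi_jT^{[i]}\Pi'_j=0\qquad\text{for all }i<j. \tag{6}$$

Suppose that (6) holds. The matrix $\Pi_jT\Pi_j'$ solves the PDE and has no terms of degree below $j$. Hence

$$H(s):=\Pi_jT^{[j]}(s)\Pi_j'=\lim_{\tau\to0}\tau^{-j}\,\Pi_jT(\tau s)\Pi_j'$$

has rank at most $r$ everywhere. The lowest-order term of the PDE shows that $H$ is harmonic.

Let $H_0$ have the largest rank, say $m$, in the linear span of the values of $H$. Theorem 2.1 gives $m\le\Lambda_jr$.

Every $H_1$ in this span maps $\ker H_0$ into $\operatorname{ran}H_0$, an observation due to Flanders [16]. Indeed, choose bases with $H_0=\operatorname{diag}(I_m,0)$. The minors of $H_0+\tau H_1$ that border the leading $m\times m$ block vanish identically. Their coefficients of $\tau$ are the entries of the lower right block of $H_1$.

Set $U_{j+1}=U_j+\operatorname{ran}H_0$ and $V_{j+1}=V_j+\operatorname{ran}H_0^T$. Then (6) holds at level $j+1$.

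At the end, $\Pi_{n+1}\ell(T)\Pi'_{n+1}=0$. By (3),

$$\operatorname{rank}\ell(T)\le\dim U_{n+1}+\dim V_{n+1}\le2r\sum_{j=0}^n\Lambda_j\le C_Kr(n+1)^{K/2}.$$

### B.2. The second bound

Let $\nu=\lfloor K/2\rfloor$. Let $F$ be the algebraic closure of the fraction field of the real-analytic functions on $\Omega$. The partial derivatives extend uniquely to commuting derivations of $F$. The principal symbol $\sigma$ of $L$ is a non-degenerate quadratic form over $F$. All tensor products below are over $F$.

**Lemma B.1.** *Let $\mathcal M$ and $\mathcal N$ be finitely generated graded modules over $F[\xi_1,\dots,\xi_K]$ and $F[\eta_1,\dots,\eta_K]$. Let $\mathcal M'$ and $\mathcal N'$ be their largest submodules of Krull dimension at most $\nu$. These submodules are graded, and multiplication by $\sigma(\xi+\eta)$ is injective on $(\mathcal M/\mathcal M')\otimes(\mathcal N/\mathcal N')$.*

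*Proof.* In a graded primary decomposition of $0\subset\mathcal M$, the submodule $\mathcal M'$ is the intersection of the components of dimension greater than $\nu$. It is therefore graded. Moreover, $\mathcal M/\mathcal M'$ embeds in a finite direct sum of $\mathfrak p$-coprimary modules, where each $\mathfrak p$ is a homogeneous prime of dimension greater than $\nu$.

A $\mathfrak p$-coprimary module has a finite filtration by the submodules annihilated by the powers of $\mathfrak p$. The successive quotients are torsion-free over $F[\xi]/\mathfrak p$, so they embed in free modules over that ring. The same statements hold for $\mathcal N$.

Tensoring over a field is exact. It thus suffices to prove injectivity on $F[\xi]/\mathfrak p\otimes F[\eta]/\mathfrak p'$. As $F$ is algebraically closed, this ring is a domain. It is the coordinate ring of a product $Z\times Z'$ of irreducible cones, each of dimension at least $\nu+1$.

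Suppose that $\sigma(\xi+\eta)$ vanishes on $Z\times Z'$. Both cones contain the origin, so $\sigma$ vanishes on each, and their spans are orthogonal for $\sigma$. Non-degeneracy then gives $2\nu+2\le K$, which is false. Hence $\sigma(\xi+\eta)$ is a non-zero element of the domain. ∎

We also use Hermann's degree bound in the following form [17, Sec. 3]. Consider $r$ homogeneous linear equations over $F[\xi_1,\dots,\xi_K]$, in any number of unknowns, whose coefficients have degree at most two. Their solution module is generated by solutions of degree at most

$$\beta=(4r)^{2^K}.$$

**Weighted factorisations.** Let $D_j$ be the differential operators of order at most $j$ with coefficients in $F$, and let $D_j=0$ for $j<0$. Since $T$ has rank at most $r$ over $F$, we can write

$$T=\sum_{i=1}^ra_i\otimes b_i,\qquad a_i\in F^d,\quad b_i\in F^{d'}.$$

A *factorisation of level $n$* is such a representation together with integers $p_i,q_i\ge0$ satisfying $p_i+q_i=n$. For $j\in\mathbb Z$, put

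$$A_j=\sum_iD_{p_i+j}\,a_i,\qquad B_j=\sum_iD_{q_i+j}\,b_i.$$

The *cost* of the factorisation is $\dim_FA_0+\dim_FB_0$.

In each Leibniz term of a derivative of $T$ of order at most $n$, either $a_i$ is differentiated at most $p_i$ times or $b_i$ at most $q_i$ times. Therefore

$$D_nT\subset A_0\otimes F^{d'}+F^d\otimes B_0.$$

The cost thus bounds the rank of $\sum c_\alpha\partial^\alpha T$ over $F$. Its minors are analytic functions, so the cost also bounds its rank at $s_0$.

At level zero the cost is at most $2r$. We show that passing from level $n$ to level $n+1$ need add at most $r\beta^K(n+2)^{\nu-1}$.

**Passing to symbols.** The space $\bar A=\bigoplus_jA_j/A_{j-1}$ is a graded $F[\xi]$-module, with $\xi_l$ induced by $\partial_l$. It is generated by the classes $\bar a_i$ in degrees $-p_i$, some of which may be zero. Define the $F[\eta]$-module $\bar B$ and the classes $\bar b_i$ in the same way.

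The filtration $\sum_lA_l\otimes B_{j-l}$ has associated graded space $\bar A\otimes\bar B$. The matrix $T$ lies in its term of index $-n$. Taking the class of $LT=0$ in degree $2-n$ gives

$$\sigma(\xi+\eta)\sum_i\bar a_i\otimes\bar b_i=0. \tag{7}$$

Let $\mathcal M$ be the graded module with generators $\bar a_i$, subject only to those homogeneous relations of $\bar A$ whose coefficients have degree at most two. The surjection $\mathcal M\to\bar A$ is injective on the span of the elements $\xi^\alpha\bar a_i$ with $|\alpha|\le2$. Define $\mathcal N$ from $\bar B$ likewise. Identity (7) involves only these two spans, so it also holds in $\mathcal M\otimes\mathcal N$.

**Choosing which weights to raise.** By Lemma B.1, $\sum_i\bar a_i\otimes\bar b_i$ vanishes in $(\mathcal M/\mathcal M')\otimes(\mathcal N/\mathcal N')$. Separating bidegrees, the same holds for the sum over each group of indices with a common value of $p_i$.

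Within each group, make an invertible $F$-linear change of the $a_i$ so that some of the $\bar a_i$ lie in $\mathcal M'$ and the others are linearly independent modulo $\mathcal M'$. Make the inverse transpose change of the $b_i$. This preserves $T$, both filtrations, and the degree bound on the relations.

For every $i$ we now have $\bar a_i\in\mathcal M'$ or $\bar b_i\in\mathcal N'$. Raise $p_i$ by one in the first case, and otherwise raise $q_i$. The result is a factorisation of level $n+1$.

**Bounding the added cost.** Suppose that $p_i$ is raised to $j\le n+1$; the other case is symmetric. Let $\mathfrak a$ be the annihilator of $\bar a_i$ in $\mathcal M$. The added cost is at most

$$\dim_F\big((D_ja_i+A_0)/A_0\big)\le\dim_F(F[\xi]/\mathfrak a)_j.$$

This is zero if $\mathfrak a$ is the whole ring, so assume otherwise.

The ideal $\mathfrak a$ is homogeneous and has height at least $K-\nu$. A polynomial belongs to it exactly when its product with the $i$-th free generator is a combination of the relations of $\mathcal M$. This is a system of $r$ linear equations with coefficients of degree at most two. By Hermann's bound, $\mathfrak a$ is generated in degrees at most $\beta$.

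The forms of degree $\beta$ in $\mathfrak a$ therefore have the same zero set as $\mathfrak a$, and $K-\nu$ general ones form a regular sequence. The quotient by that sequence has Hilbert series

$$\frac{(1+t+\cdots+t^{\beta-1})^{K-\nu}}{(1-t)^\nu}.$$

It follows that $\dim_F(F[\xi]/\mathfrak a)_j\le\beta^K(j+1)^{\nu-1}$.

Summing over the $r$ indices and over the levels, we obtain

$$\operatorname{rank}\ell(T)\le2r+r\beta^K(n+1)^\nu\le C_Kr^\gamma(n+1)^\nu.\qquad∎$$

## Appendix C. Proof of Theorem 3.1

We first construct a local reproducing kernel by the device of [12].

**Lemma C.1.** *For $k\ge0$ and $\delta>0$, there is a real function $\kappa$, supported in $|y|\le\delta$, such that $(\kappa*u)(s)=u(s)$ whenever $(\Delta+k^2)u=0$ near the closed ball of radius $\delta$ about $s$. It satisfies*

$$\|\kappa\|_\infty\le C_0\,\delta^{-K}(1+k\delta)^{(K-1)/2},\qquad \|\widehat\kappa\|_\infty\le C_0,$$

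*where $\widehat\kappa$ is the Fourier transform and $C_0$ depends only on $K$.*

*Proof.* By scaling, assume that $\delta=1$. Let

$$\psi(y)=\int_{S^{K-1}}e^{ik\theta\cdot y}\,d\mu(\theta),$$

the radial solution with $\psi(0)=1$. The mean of $u$ over the sphere of radius $|y|$ about $s$ is $\psi(y)u(s)$.

Fix a smooth, radial, non-zero $\chi\ge0$ supported in $1/2\le|y|\le1$. Put $Z=\int\chi\psi^2$ and $\kappa=\chi\psi/Z$. The mean value formula gives the reproducing property.

On the support of $\chi$, the Bessel asymptotics read

$$\psi(y)=c_K(k|y|)^{-(K-1)/2}\left[\cos\big(k|y|-(K-1)\pi/4\big)+O(1/k)\right].$$

For bounded $k$, the number $Z$ is positive and continuous in $k$. Hence, for all $k\ge0$,

$$|\chi\psi|\le C(1+k)^{-(K-1)/2},\qquad Z\ge c(1+k)^{-(K-1)}.$$

This proves the first estimate.

For the second, we have $\widehat\kappa(\xi)=Z^{-1}\int\widehat\chi(\xi-k\theta)\,d\mu(\theta)$. For $t\ge1$, the set of $\theta$ with $|\xi-k\theta|\le t$ has measure at most $C(t/(1+k))^{K-1}$. Since $\widehat\chi$ decays rapidly, summing over dyadic $t$ bounds the integral by $C(1+k)^{-(K-1)}$. ∎

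Set $\delta=\operatorname{dist}(\Omega_0,\partial\Omega)/(2J)$ and take $\kappa$ from the lemma. Let $X_j$ be the closed $(J-j)\delta$-neighbourhood of $\Omega_0$. Run Algorithm 1 with $m_0=\lceil4r|\Omega|\,\|\kappa\|_\infty\rceil$, and write

$$\mathcal E_j=\int_{X_j}\|T_j\|_F^2,\qquad \eta^2=\int_\Omega e_r(f_s)\,ds.$$

Fix a pass $j$. The two positive operators in steps 2 and 3 have trace $\mathcal E_j$. Removing their $m_0$ leading eigenvectors therefore gives

$$\Big\|\int_{X_j}T_{j+1}T_{j+1}^*\Big\|_2\le\frac{\mathcal E_j}{m_0},\qquad \Big\|\int_{X_j}T_{j+1}^*T_{j+1}\Big\|_2\le\frac{\mathcal E_j}{m_0}. \tag{8}$$

Write $T_{j+1}(s)=G(s)+Y(s)$, where $G(s)$ is a measurably chosen truncation of the singular value decomposition after $r$ terms. Then $GG^*\preceq T_{j+1}T_{j+1}^*$ and $G^*G\preceq T_{j+1}^*T_{j+1}$, so (8) holds for $G$ as well. Multiplication by projectors does not increase singular values, so $\int_{X_j}\|Y\|_F^2\le\eta^2$.

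The projectors in the algorithm do not depend on $s$. Hence $T_{j+1}$ inherits the reproducing formula from $T$, and

$$\mathcal E_{j+1}=\int_{X_{j+1}}\int_{X_j}\kappa(s-t)\,\langle T_{j+1}(s),T_{j+1}(t)\rangle\,dt\,ds.$$

Split the inner product as

$$\langle G(s),G(t)\rangle+\langle Y(s),T_{j+1}(t)\rangle+\langle G(s),Y(t)\rangle.$$

By Lemma A.1 and (8), the first term contributes at most

$$\|\kappa\|_\infty\, r|\Omega|\,\mathcal E_j/m_0\le\mathcal E_j/4.$$

By Plancherel's theorem, convolution with $\kappa$ has norm at most $C_0$ on Hilbert-space-valued $L^2$. Each of the other two terms thus contributes at most $C_0\eta\sqrt{\mathcal E_j}$. Altogether,

$$\mathcal E_{j+1}\le\tfrac14\mathcal E_j+2C_0\eta\sqrt{\mathcal E_j}\le\tfrac12\mathcal E_j+4C_0^2\eta^2.$$

Iterating gives $\mathcal E_J\le2^{-J}\mathcal E+8C_0^2\eta^2$.

Each operator $\int\omega_i(T-T_J)$ has rank at most

$$2Jm_0\le CrJ^{K+1}(1+k/J)^{(K-1)/2}=CrJ^{(K+3)/2}(k+J)^{(K-1)/2}.$$

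For $m$ at least this large, Bessel's inequality yields

$$\sum_ie_m(h_i)\le\sum_i\Big\|\int\omega_iT_J\Big\|_F^2\le\mathcal E_J.$$

This proves (4) with $C_2=8C_0^2$. ∎
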